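# Matching and Relocation of Ride-Hailing Services Beyond Stylized Networks: Exact Duality Gaps and an Asymptotically Optimal Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Lin, He and Tang (2023) plan matching and relocation with a mixed-integer program in which no vehicle may stay vacant while a passenger waits in its zone. They prove that its Lagrangian duality gap is zero when every trip takes one interval, relocation is free, and unmatched passengers leave at once. This study removes these three restrictions. Let travel times be at most $\Delta$, let a relocation cost $\alpha<1$, and let at most a fraction $\rho$ of unmatched passengers wait for another interval. The worst-case ratio of the dual bound to the optimum is exactly $2\Delta-1+\rho^{\Delta}$ if $\alpha=0$, and exactly $\max\{2\Delta-1,\,2\Delta/(2-\alpha)\}$ if $\rho=0$. In the remaining cases we determine it to within an additive $\rho/(1-\alpha)$. A deterministic polynomial-time algorithm attains all the upper bounds. Its factor is asymptotically optimal, because approximation within $2\Delta-(4+2\alpha)\sqrt\Delta$ is NP-hard. Moreover, relaxing any one of the three restrictions creates a duality gap and rules out an approximation scheme unless P = NP.

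## 1. Introduction

A ride-hailing platform moves its vehicles in two ways: it assigns them to passengers, and it sends them empty to places where demand is expected. The two decisions jointly determine future supply, so they are best planned together. A platform may also commit to *full matching*, meaning that it never holds a vehicle back while a passenger waits in the same zone. This commitment makes an otherwise linear planning problem nonconvex.

This paper examines the strategic-layer model (SLM) of Gao et al. (2023), which imposes full matching and is solved there by Lagrangian relaxation. Their main theoretical result, Proposition 1 of that paper, shows that the duality gap vanishes in a *stylized case*. In that case all travel times equal one interval, the objective only counts completed trips, no unmatched passenger waits, and the fleet is fixed. For other networks their evidence is numerical.

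Three difficulties arise outside the stylized case. First, a compulsory trip can take a vehicle far from its planned route. Second, if passengers wait, a compulsory trip can take a passenger whom another vehicle was meant to serve later. Third, that other vehicle may already have paid to relocate toward the passenger. We handle them, respectively, by shortening itineraries, by exchanging itineraries between vehicles, and by reserving more demand than a relocating vehicle needs. The contributions are as follows.

1. **Exact duality gaps.** We determine the worst-case ratio of the Lagrangian bound to the optimum for every $\Delta$ whenever $\alpha\rho=0$, and to within $\rho/(1-\alpha)$ otherwise (Proposition 2). The result of Gao et al. is the case $(\Delta,\alpha,\rho)=(1,0,0)$.

2. **An algorithm for general networks.** Solving two linear programs per interval yields a feasible plan that attains our upper bounds (Proposition 1). The guarantee does not depend on the number of zones, the fleet, the demand, or the horizon. In the stylized case the plan is optimal.

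3. **Matching hardness.** Unless P = NP, no polynomial-time algorithm improves the leading term $2\Delta$ (Proposition 3). Within this family of instances, $(1,0,0)$ is also the only parameter choice that admits an approximation scheme (Proposition 4).

Section 2 discusses earlier work and Section 3 states the model. Section 4 presents the algorithm and the duality gaps, Section 5 gives the hardness results, and Section 6 concludes. The propositions are proved in Appendix B.

## 2. Literature Review

If a platform may reject requests, deterministic fleet planning with impatient passengers is a minimum-cost flow problem; see, for example, Ma et al. (2018). Several studies identify conditions under which compulsory service can be relaxed without loss. Braverman et al. (2019) do so for a steady-state fluid model of empty-car routing. He et al. (2020), Benjaafar et al. (2022) and Jiang et al. (2025) obtain convex or linear formulations of vehicle repositioning when lost sales are costly enough relative to repositioning. The closest result is that of Gao et al. (2023). Their proof lets a displaced vehicle rejoin an optimal relaxed plan one interval later, and our basic repair step extends this idea. The guarantees of Banerjee et al. (2016) and Elmachtoub and Shi (2026) concern a different loss, which comes from randomness in steady state when demand is controlled by prices.

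On the complexity side, Waserhole et al. (2013) prove hardness results for vehicle sharing with first-come-first-served flows. Yan and Varma (2026) show that stochastic matching with abandonment has no approximation scheme. Their model permits idling and has no travel times, but like our Proposition 4 their reduction starts from vertex cover in cubic graphs. Proposition 3 starts from the coverage gap of Feige (1998), in the form given by Ezra et al. (2024). Weighing coverage against opening costs goes back to Guha and Khuller (1999). Recursive composition along a tree, analyzed as a critical branching process, comes from work on group Steiner trees (Halperin et al. 2003, Halperin and Krauthgamer 2003).

To our knowledge, no bound on the duality gap, approximation guarantee, or hardness result was previously known for SLM outside the stylized case.

## 3. Methodological Framework

### 3.1. Decision-making Model

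Let $\mathcal R$ be the set of zones, and let the intervals be $1,\dots,T$. Travel times $a_{ij}\in\{1,\dots,\Delta\}$ satisfy $a_{ii}=1$ and the triangle inequality. They need not be symmetric. In interval $t$, a mass $\widehat N_{t,r}\ge0$ of vehicles enters zone $r$, and new demand $d^t_{ij}\ge0$ appears from $i$ to $j$. These data include any vehicles and passengers inherited from before the horizon. A fraction $\rho_t\in[0,\rho]$ of the passengers unmatched in interval $t$ keeps waiting, where $\rho\le1$. Thus $1-\rho_t$ is the dropping rate of Gao et al. All data and parameters are rational.

The continuous decisions are the matched flows $M^t_{ij}\ge0$ and the relocated flows $E^t_{ij}\ge0$. Quantities with a nonpositive time index are zero. For $\alpha\in[0,1)$, SLM maximizes $\sum_{t,i,j}(M^t_{ij}-\alpha E^t_{ij})$ subject to

$$N^s_{t,r}=\widehat N_{t,r}+I_{t-1,r}+\sum_j\big(M_{jr}^{t-a_{jr}}+E_{jr}^{t-a_{jr}}\big),\tag{1}$$

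$$I_{t,r}=N^s_{t,r}-\sum_j\big(M^t_{rj}+E^t_{rj}\big)\ge0,\tag{2}$$

$$M^t_{ij}\le Q^t_{ij}=d^t_{ij}+\rho_{t-1}\big(Q^{t-1}_{ij}-M^{t-1}_{ij}\big),\tag{3}$$

$$F_{t,r}=\min\{N^s_{t,r},N^d_{t,r}\},\tag{4}$$

where $F_{t,r}=\sum_jM^t_{rj}$ and $N^d_{t,r}=\sum_jQ^t_{rj}$. Constraints (1) and (2) conserve vehicles, (3) tracks waiting passengers, and (4) is full matching. We write OPT for the optimal value, and LP for the optimal value without (4).

The full model of Gao et al. has two further features, both absent from their stylized case. One is an imbalance penalty with weight $\beta$, which can make the objective negative. We keep $\beta=0$. The other is the departure of idle drivers, which we allow when $\alpha=0$ (Section 4.3).

### 3.2. Lagrangian Relaxation

Given (1)–(3), constraint (4) is equivalent to

$$N^d_{t,r}-F_{t,r}\le\tilde M(1-A_{t,r}),\qquad N^s_{t,r}-F_{t,r}\le\tilde MA_{t,r},\qquad A_{t,r}\in\{0,1\},$$

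where the large constant $\tilde M$ is at least total supply plus total demand. Dualizing the two inequalities with multipliers $\lambda\ge0$ gives an upper bound $V(\lambda)$. The Lagrangian bound is $\mathrm{LD}=\inf_\lambda V(\lambda)$.

The integrality argument of Geoffrion (1974) shows that

$$\mathrm{LD}=\mathrm{LP}.\tag{5}$$

Indeed, the Lagrangian is linear in $A$, so each $A_{t,r}$ may range over $[0,1]$. At any solution of (1)–(3), the choice $A_{t,r}=(N^s_{t,r}-F_{t,r})/\tilde M$ satisfies both dualized inequalities. Hence $V(\lambda)\ge\mathrm{LP}=V(0)$. A smaller valid $\tilde M$ still gives $\mathrm{LD}\le\mathrm{LP}$, so our upper bounds hold for it too.

Let $\Gamma(\Delta,\alpha,\rho)$ be the least constant such that $\mathrm{LD}\le\Gamma\cdot\mathrm{OPT}$ on all instances with these parameters.

## 4. The Duality Gap

Define

$$G_0=\max\Big\{2\Delta-1,\ \frac{2\Delta}{2-\alpha}\Big\},\qquad
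G=\begin{cases}2\Delta-1+\rho^\Delta,&\alpha=0,\\[2pt] G_0+\dfrac{\rho}{1-\alpha},&\alpha>0.\end{cases}$$

The algorithm uses three constants. Put $\kappa=G_0-(2\Delta-1)$. If $\alpha=0$, put $m=W=1$. If $\alpha>0$, put $m=(1-\alpha)G+\kappa$ and $W=G$.

### 4.1. Auxiliary Scheduling Model

A *point* is a pair (interval, zone). Point $(u,i)$ is *reachable* from $(s,r)$ if either $i=r$ and $u\ge s$, or $u\ge s+a_{ri}$. Reachability is transitive by the triangle inequality. A *job* $(u,i,j)$ with $u\le T$ is a passenger trip that starts at $(u,i)$ and ends at $(u+a_{ij},j)$.

A *state* $\sigma$ in interval $t$ records the currently waiting demands $Q_{ij}$. For $t\le s\le T$, it also records the mass $n_{s,r}$ of vehicles that are next vacant at $(s,r)$, including future entrants.

An *itinerary* consists of a release point and a possibly empty list of jobs. The start of each job must be reachable from its *preceding point*, which is the end of the previous job or, for the first job, the release point. A job is *remote* if its origin differs from the zone of its preceding point. If the first job starts exactly at the release point, it may optionally be marked as *committed*. Per unit of vehicle mass, jobs have the following weights and reserve the following amounts of demand.

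| Job | Weight | Reservation |
|---|---|---|
| remote | $1-\kappa$ | $1$ |
| committed | $W$ | $m$ |
| any other | $1$ | $1$ |

A *schedule* distributes each mass $n_{s,r}$ over itineraries released at $(s,r)$. Its total reservations $y^u_{ij}$ on the jobs $(u,i,j)$ must satisfy

$$B^t_{ij}:=Q_{ij}-y^t_{ij}\ge0,\qquad B^u_{ij}:=\rho_{u-1}B^{u-1}_{ij}+d^u_{ij}-y^u_{ij}\ge0\quad(t<u\le T).\tag{6}$$

Let $U(\sigma)$ be the maximum total weight of a schedule. Let $U^+(\sigma)$ be the maximum when jobs starting in interval $t$ are prohibited.

Both are values of polynomial-size linear programs. To see this, form an acyclic network whose nodes are the release points, the jobs and a sink. Its arcs express reachability, every other node has an arc to the sink, and a parallel arc represents each possible commitment. Itineraries are the paths from release points to the sink. Weights and reservations are linear in the arc flows, and path decomposition gives an optimal schedule with polynomially many itineraries.

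### 4.2. Solution Approach

**Algorithm 1.** For $t=1,\dots,T$, perform the following steps, updating the state after each decision.

1. *Planned matching.* Find a schedule attaining $U$, and serve all its jobs that start in interval $t$.
2. *Compulsory matching.* For each pair $(r,j)$, in any order, match a further $\min\{n_{t,r},Q_{rj}\}$ vehicles from $r$ to $j$.
3. *Relocation.* Find a schedule attaining $U^+$. Consider each itinerary released at a point $(t,r)$, and let $x$ be its mass. While it has a first job whose start is not reachable from $(t+1,r)$:
   - relocate mass $x/m$ to the origin of that job;
   - replace $x$ by $(1-1/m)x$ and delete the job from the list.

   The remaining mass stays in $r$.

Step 2 enforces (4). Step 3 relocates at the last possible moment. When relocation is costly, it sends only $1/m$ of a vehicle per unit of reserved demand. This limits the cost that is wasted if a compulsory match takes that demand first.

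### 4.3. Theoretical Performance Evaluation

**Proposition 1.** *Algorithm 1 runs in polynomial time and returns a feasible solution of SLM with objective value at least $\mathrm{LP}/G$.*

For $\alpha=0$, the guarantee extends to arbitrary driver dropping rates $\mu^s_t$, which multiply $I_{t-1,r}$ in (1) by $1-\mu^s_{t-1}$. Such departures cannot increase LP. The algorithm avoids them by replacing each stay with the free move $E^t_{rr}$, which SLM permits.

**Proposition 2.** *For every integer $\Delta\ge1$, every $\alpha\in[0,1)$ and every $\rho\in[0,1]$,*

$$\Gamma(\Delta,0,\rho)=2\Delta-1+\rho^\Delta,\qquad G_0\le\Gamma(\Delta,\alpha,\rho)\le G_0+\frac{\rho}{1-\alpha}.$$

*In particular, $\Gamma(\Delta,\alpha,0)=G_0$, and $\Gamma=1$ if and only if $(\Delta,\alpha,\rho)=(1,0,0)$.*

Proposition 2 prices each restriction of the stylized case separately. Long trips alone give the ratio $2\Delta-1$, relocation cost alone gives $2/(2-\alpha)$, and waiting passengers alone give $1+\rho$.

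## 5. Computational Complexity

A large duality gap does not exclude a better algorithm based on another relaxation. The next result shows that no method can do substantially better. Approximating within a factor $c$ means finding a feasible solution of value at least $\mathrm{OPT}/c$.

**Proposition 3.** *Fix $\Delta$ and $\alpha\in[0,1)$ with $c=2\Delta-(4+2\alpha)\sqrt\Delta\ge1$. It is NP-hard to approximate SLM within the factor $c$. This holds even if $\rho=0$, travel times are symmetric, and all vehicles are present in the first interval.*

For fixed $\alpha$ and $\rho$, Propositions 1 and 3 place the best polynomial-time factor between $2\Delta-O(\sqrt\Delta)$ and $2\Delta+O(1)$, unless P = NP. Small parameter values are covered by the following dichotomy.

**Proposition 4.** *If $(\Delta,\alpha,\rho)=(1,0,0)$, then SLM is solvable in polynomial time. For every other fixed choice of these parameters, it has no polynomial-time approximation scheme unless P = NP, even with $T\le4$ and a fixed fleet.*

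## 6. Conclusion

This study replaces the zero-gap result for stylized networks with sharp bounds for general networks. In the worst case, full matching costs a factor of about twice the longest travel time. A polynomial-time algorithm attains this factor, and its leading term cannot be improved unless P = NP.

These are worst-case statements. The hard instances exploit the fact that SLM lets a vehicle neither refuse a passenger nor delay its arrival. They are consistent with the gaps of about one percent that Gao et al. observe on real data. The exact value of $\Gamma$ for $\alpha\rho>0$ and the second-order term of the approximation threshold remain open. We also give no guarantee for $\beta>0$, or for driver departures combined with $\alpha>0$.

## References

Banerjee S, Freund D, Lykouris T (2016). Pricing and optimization in shared vehicle systems: An approximation framework. arXiv:1608.06819.

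Benjaafar S, Jiang D, Li X, Li X (2022). Dynamic inventory repositioning in on-demand rental networks. *Management Science* 68(11).

Braverman A, Dai JG, Liu X, Ying L (2019). Empty-car routing in ridesharing systems. *Operations Research* 67(5).

Chlebík M, Chlebíková J (2006). Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science* 354(3).

Elmachtoub AN, Shi J (2026). Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089.

Ezra T, Feldman M, Schlesinger M (2024). On the (in)approximability of combinatorial contracts. *Proc. ITCS*. arXiv:2311.18425.

Feige U (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4).

Gao C, Lin X, He F, Tang X (2023). Online relocating and matching of ride-hailing services: A model-based modular approach. arXiv:2310.09071.

Geoffrion AM (1974). Lagrangean relaxation for integer programming. *Mathematical Programming Study* 2.

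Guha S, Khuller S (1999). Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms* 31(1).

Halperin E, Kortsarz G, Krauthgamer R, Srinivasan A, Wang N (2003). Integrality ratio for group Steiner trees and directed Steiner trees. *Proc. SODA*.

Halperin E, Krauthgamer R (2003). Polylogarithmic inapproximability. *Proc. STOC*.

He L, Hu Z, Zhang M (2020). Robust repositioning for vehicle sharing. *Manufacturing & Service Operations Management* 22(2).

Jiang H, Sun C, Shen ZJM (2025). Spatial supply repositioning with censored demand data. arXiv:2501.19208.

Ma H, Fang F, Parkes DC (2018). Spatio-temporal pricing for ridesharing platforms. arXiv:1801.04015.

Waserhole A, Jost V, Brauner N (2013). Vehicle sharing system optimization: Scenario-based approach. Technical report.

Yan C, Varma SM (2026). Impatience makes matching NP-hard. arXiv:2611.20234.

## Appendix A. Nomenclature

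| Notation | Explanation |
|---|---|
| $\Delta,\ \alpha,\ \rho$ | Bound on travel times, relocation cost, bound on the waiting fraction |
| OPT, LP, LD | Values of SLM, of SLM without (4), and of the Lagrangian dual |
| $\Gamma,\ G$ | Worst-case ratio LD/OPT, guarantee of Algorithm 1 |
| $\kappa$ | Weight deducted from a remote job |
| $W,\ m$ | Weight and reservation of a committed job |
| $y^u_{ij},\ B^u_{ij}$ | Reserved and unreserved demand |
| $U,\ U^+$ | Best schedule weight with and without jobs in the current interval |

## Appendix B. Proofs

By (1) and (2), the vehicle flow of any solution decomposes into paths through points. Statements about individual vehicles refer to such a decomposition and are per unit of mass.

### B.1. Proof of Proposition 1

The constants satisfy

$$0\le\kappa\le\alpha,\qquad m\ge1,\qquad 1\le W\le G,\qquad W+\kappa-m=\alpha G.\tag{7}$$

The bound $\kappa\le\alpha$ follows from $(2-\alpha)(2\Delta-1+\alpha)-2\Delta=(1-\alpha)(2\Delta-2+\alpha)\ge0$. For $\alpha>0$ we have $m\ge(2-\alpha)G_0-2\Delta+1\ge1$. The other relations are immediate.

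We will repeatedly delete a job from an itinerary. By transitivity the result is again an itinerary, and no quantity $B^u_{ij}$ in (6) decreases. The weight falls by at most the weight of the deleted job plus $\kappa$, since only the next job can become remote.

The following lemma bounds the damage done by a compulsory match.

**Lemma 1.** *Let $\sigma$ be a state in interval $t$, and let $0\le h\le\min\{n_{t,r},Q_{rj}\}$. Let $\sigma(h)$ be the state after mass $h$ is matched from $r$ to $j$. Then $U^+(\sigma(h))\ge U^+(\sigma)-Gh$.*

*Proof.* The function $h\mapsto U^+(\sigma(h))$ is the value of a feasible, bounded linear program whose right-hand side is affine in $h$. It is therefore continuous and piecewise linear. So it suffices to prove the inequality for all sufficiently small $h>0$ at an arbitrary state with $n_{t,r},Q_{rj}>0$, since this bounds every right derivative below by $-G$.

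Take a schedule attaining $U^+(\sigma)$, and omit the subscript $rj$ from $B$, $y$ and $d$. Put $\pi_t=1$ and $\pi_v=\rho_t\cdots\rho_{v-1}$ for $v>t$. Reducing $Q_{rj}$ by $h$ reduces $B^v$ by $\pi_vh$.

If there is no index $v$ with $B^v=0<\pi_v$, then (6) still holds for small $h$, and we put $z=0$. Otherwise let $u$ be the first such index. Since $B^t=Q_{rj}>0$, we have $k:=u-t\ge1$. Moreover, $B^v>0$ for $t\le v<u$, and

$$y^u=\rho_{u-1}B^{u-1}+d^u>0.$$

Thus the job $q=(u,r,j)$ is in use. Reducing its reservation by

$$z=\pi_uh\le\rho^kh$$

restores $B^v$ for every $v\ge u$. The earlier $B^v$ remain positive for small $h$, so (6) holds again.

Choose a piece $P$ of mass $h$ from an itinerary released at $(t,r)$. It has no committed job, because jobs in interval $t$ are prohibited. If $z>0$, also choose a piece $C$ of one itinerary that reserves exactly $z$ units of $q$. For small $h$ the two pieces can be taken disjoint, even if they belong to the same itinerary.

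Piece $P$ makes the compulsory trip, so its new release point is $(t+a_{rj},j)$. Every point in interval $t+2\Delta$ or later is reachable from there. The *basic repair* deletes the jobs of $P$ that start before $t+2\Delta$. There are at most $2\Delta-1$ of them, and the first surviving job may become remote. The basic repair therefore costs at most $2\Delta-1+\kappa=G_0$ per unit of mass. This proves the claim if $z=0$. For $z>0$ there are three cases.

*Case I: $\alpha>0$.* Apply the basic repair to $P$ and delete $q$ from $C$. Per unit of reservation, the deletion costs at most $1+\kappa$ if $q$ is not committed, and at most $(W+\kappa)/m$ if it is. By (7),

$$1+\kappa\le\frac1{1-\alpha},\qquad \frac{W+\kappa}{m}=\frac{G+\kappa}{(1-\alpha)G+\kappa}\le\frac1{1-\alpha}.$$

The total loss is at most $G_0h+\rho h/(1-\alpha)=Gh$.

In the other two cases $\alpha=0$. Every job then has weight and reservation one, so we discard all marks, and $C$ has mass $z\le h$.

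*Case II: $\alpha=0$ and $k\ge\Delta$.* Apply the basic repair to $P$ and delete $q$ from $C$. The loss is at most $(2\Delta-1)h+\rho^\Delta h=Gh$.

*Case III: $\alpha=0$ and $k\le\Delta-1$.* Split from $P$ a piece $P'$ of mass $z$, and apply the basic repair to the rest of $P$. Exchange the tails of $P'$ and $C$ as follows.

- $P'$ receives the jobs that followed $q$ in the list of $C$. This is valid because the end $(u+a_{rj},j)$ of $q$ is reachable from $(t+a_{rj},j)$.
- $C$ keeps its jobs before $q$. It then takes the original jobs of $P'$ that start in interval $u+\Delta$ or later. This is valid because $C$ can reach $(u,r)$, from which all those starts are reachable.

The two pieces have equal masses, so no reservation increases. Together they lose $q$ and the jobs of $P'$ that start in $t+1,\dots,u+\Delta-1$. That is at most $k+\Delta\le2\Delta-1$ jobs. The total loss is at most $(2\Delta-1)(h-z)+(2\Delta-1)z\le Gh$.

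In every case, a piece released after $T$ has an empty list and is discarded. We obtain a schedule for $\sigma(h)$ with no job in interval $t$ and with the required weight. □

We now follow Algorithm 1 through interval $t$. Let $\sigma_t$ be the state at the start of the interval, and let $\sigma_t'$ and $\sigma_t''$ be the states after Steps 1 and 2. Let $p_t$ and $h_t$ be the masses matched in those steps, and let $e_t$ be the mass relocated in Step 3. Put $U(\sigma_{T+1})=0$.

*Step 1.* A job in interval $t$ is the first in its list and starts at the release point. It can be served, because the served mass on each pair $(i,j)$ is at most $y^t_{ij}\le Q_{ij}$. Remove each served job and move the release point to its end. The other jobs keep their weights, and no $B^u_{ij}$ decreases. Each served job had weight at most $G$, so

$$U^+(\sigma_t')\ge U(\sigma_t)-Gp_t.\tag{8}$$

*Step 2.* Applying Lemma 1 to each pair gives

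$$U^+(\sigma_t'')\ge U^+(\sigma_t')-Gh_t.\tag{9}$$

Afterward each zone has either no vacant vehicle or no waiting passenger, so (4) holds.

*Step 3.* Consider one pass of the while loop. The first job starts at a point $(u,i)$ with $u>t$ that is reachable from $(t,r)$ but not from $(t+1,r)$. Hence $i\ne r$ and $u=t+a_{ri}$, and the job is remote.

The relocated mass $x/m$ is released exactly at $(u,i)$. Let it keep the whole list, with the first job marked as committed. That job is still reserved in the amount $m\cdot x/m=x$, and its weight rises from $1-\kappa$ to $W$. The remaining mass deletes a remote job and loses at most $(1-\kappa)+\kappa=1$ per unit. By (7), the total weight rises by at least

$$\frac xm(W-1+\kappa)-x\Big(1-\frac1m\Big)=\frac xm(W+\kappa-m)=\alpha G\,\frac xm .$$

When the loop ends, the staying mass can be released at $(t+1,r)$ with no change in weight. All reservations are unchanged and $y^t=0$, so (6) carries over to the next interval. Thus

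$$U(\sigma_{t+1})\ge U^+(\sigma_t'')+\alpha Ge_t.\tag{10}$$

Summing (8)–(10) over $t$ yields

$$G\sum_t(p_t+h_t-\alpha e_t)\ge U(\sigma_1).$$

The sum on the left is the objective value of the algorithm.

Next, decompose an optimal solution of LP into paths, and list the passenger trips of each path as unmarked jobs. This gives a schedule with $y=M$, for which (6) follows from (3). Each remote job is preceded by at least one relocation made after its preceding point. Since $\kappa\le\alpha$, the schedule has weight at least LP. Hence $U(\sigma_1)\ge\mathrm{LP}$, which proves the guarantee.

Finally, the algorithm solves $2T$ linear programs, for which we take basic optimal solutions. Their matrices have polynomial encoding length and do not depend on earlier decisions. By Cramer's rule, each solve multiplies a common denominator of the state by an integer of polynomial length. Path decomposition and Step 2 use only sums, differences and minima. Step 3 and the demand update introduce at most $T+1$ factors from $\{1/m,\,1-1/m,\,\rho_t\}$. The length of the common denominator thus grows by a polynomial amount per interval. All masses are bounded by total supply or total demand, so the running time is polynomial. □

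### B.2. Proof of Proposition 2

The upper bounds follow from (5) and Proposition 1. For $\alpha=0$, note that $G_0=2\Delta-1$ and $\rho^\Delta\le\rho$. Two constructions give the lower bounds.

*The bound $G_0$.* Take two zones $0$ and $\Omega$ at travel time $\Delta$ in both directions, and set every $\rho_t=0$. One vehicle starts at $(1,0)$. There is unit demand from $0$ to $\Omega$ in interval 1, and unit demand from $0$ to $0$ in each of the intervals $2,\dots,T$. Staying in zone $0$ shows that $\mathrm{LP}\ge T-1$.

Under (4), the vehicle must go to $\Omega$ and cannot return before interval $2\Delta+1$. For $T=2\Delta$ this gives $\mathrm{OPT}=1$. For $T=2\Delta+1$ it gives $\mathrm{OPT}=2-\alpha$. The two ratios are at least $2\Delta-1$ and $2\Delta/(2-\alpha)$.

*The bound $2\Delta-1+\rho^\Delta$ for $\alpha=0$.* Take zones $0,1,\dots,\Delta$ with $a_{ij}=|i-j|$ for $i\neq j$. Add a zone $\Omega$ at travel time $\Delta$ to and from each of them. Let $T=2\Delta$. Set $\rho_t=\rho$ for $t\le\Delta$ and $\rho_t=0$ afterward. One vehicle enters at $(1,0)$ and another at $(\Delta+1,0)$. There is unit demand from $0$ to $\Omega$ in interval 1. In each interval $t=2,\dots,2\Delta$, there is unit demand from $\min\{t-1,\Delta\}$ to $\min\{t,\Delta\}$.

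Without (4), the first vehicle relocates to zone 1 and serves these $2\Delta-1$ consecutive trips. The second serves the remaining mass $\rho^\Delta$ of the request to $\Omega$. Thus $\mathrm{LP}\ge2\Delta-1+\rho^\Delta$.

Under (4), the first vehicle serves the request to $\Omega$ and can reach no other zone within the horizon. The second finds no demand when it enters. From interval $\Delta+2$ on, all demand is in zone $\Delta$, which it cannot reach before interval $2\Delta+1$. Hence $\mathrm{OPT}=1$. □

### B.3. Proof of Proposition 3

We use the following result of Ezra et al. (2024, Proposition 3.2 of the arXiv version), which extends Feige (1998).

**Coverage gap.** *Fix $0<\delta<1/e$. Given a finite set $X$, a family $\mathcal S$ of its subsets and an integer $K$, it is NP-hard to distinguish between the following cases.*

- *YES: some $K$ members of $\mathcal S$ cover $X$.*
- *NO: for every $k$, any $k$ members cover at most a fraction $1-e^{-k/K}+\delta$ of $X$.*

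The cited statement bounds $k/K$ by an arbitrary constant greater than one. Taking this constant to be $\ln(1/\delta)$ gives the form above, since the NO condition is trivial for larger $k$.

The hypothesis $c\ge1$ implies $\Delta\ge5$. Put

$$\ell=\lceil2\sqrt\Delta\,\rceil\le2\Delta-1,\qquad L=\ell-1,\qquad\theta=2/\ell^2.$$

Let $\mathcal T$ be the tree of sequences $v=(S_1,\dots,S_i)$ of members of $\mathcal S$, with depth $|v|=i\le L$. Its root $o$ is the empty sequence, and the parent of a sequence is obtained by dropping its last entry. Node $v$ *fits* a tuple $x\in X^L$ if $x_b\in S_b$ for all $b\le i$. A subtree *covers* $x$ if it has a node of depth $L$ that fits $x$.

**Lemma 2.** *In the NO case, a subtree $\mathcal T'$ containing $o$ covers at most a fraction $\theta\sum_{v\in\mathcal T'}K^{-|v|}+L\delta$ of $X^L$.*

*Proof.* Consider any finite indexed collection of sets $S_w\in\mathcal S$, with numbers $p_w\in[0,1]$. For uniformly random $\xi\in X$,

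$$\mathbb E\prod_{w:\,\xi\in S_w}(1-p_w)\ \ge\ \exp\Big(-\frac1K\sum_wp_w\Big)-\delta.\tag{11}$$

To see this, retain each index $w$ independently with probability $p_w$, and let $Z$ be the number retained. The left side is the expected uncovered fraction of $X$. In the NO case it is at least $\mathbb Ee^{-Z/K}-\delta$, and Jensen's inequality gives (11).

Now define $p_v$ and $c_v$ on $\mathcal T'$. At depth $L$ put $p_v=c_v=1$. At smaller depths put

$$p_v=1-\exp\Big(-\frac1K\sum_wp_w\Big),\qquad c_v=1+\frac1K\sum_wc_w,$$

where the sums run over the children of $v$ in $\mathcal T'$. Then $c_o=\sum_{v\in\mathcal T'}K^{-|v|}$.

For uniformly random $x\in X^L$, let $Y_i$ be the product of $1-p_v$ over the depth-$i$ nodes of $\mathcal T'$ that fit $x$. Condition on $x_1,\dots,x_i$, and apply (11) to the last entries of all children of those nodes. This gives $\mathbb EY_{i+1}\ge\mathbb EY_i-\delta$. We have $Y_0=1-p_o$, and $Y_L$ is the indicator that $x$ is uncovered. So the covered fraction is at most $p_o+L\delta$.

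It remains to prove $p_o\le\theta c_o$. We show by induction on $g=L-|v|$ that $c_v\ge\frac12(g+1)^2p_v$. This is clear if $g=0$ or $p_v=0$. Otherwise put $\eta=\sum_wp_w/K>0$. The inequality $\tanh(\eta/2)\le\eta/2$ gives $1/(1-e^{-\eta})\ge1/\eta+1/2$. Hence

$$\frac{c_v}{p_v}\ge\Big(1+\frac{g^2\eta}2\Big)\Big(\frac1\eta+\frac12\Big)=\frac{g^2+1}2+\frac1\eta+\frac{g^2\eta}4\ge\frac{(g+1)^2}2.$$

At the root $g+1=\ell$, which completes the proof. □

*The instance.* Let $T=2\Delta+1$ and set every $\rho_t=0$. The zones are the tuples $x\in X^L$, the nodes of $\mathcal T$, and a zone $\Omega$. Each tuple holds vehicle mass $|X|^{-L}$ in interval 1, so the fleet has mass one.

Give each zone other than $\Omega$ a *due time*: $\tau(x)=1$ for tuples and $\tau(v)=L+2-|v|$ for tree nodes. A *link* leads from each tuple to every depth-$L$ node that fits it, and from each nonroot node to its parent.

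Travel between $\Omega$ and any other zone takes $\Delta$ intervals. Travel between two other zones takes two intervals if their due times differ by exactly one and no link joins them. Otherwise it takes one interval. These times are symmetric and satisfy the triangle inequality. The root is one interval away from every zone except $\Omega$.

Zone $\Omega$ has no demand. The other demands are as follows.

- Each tree node $v$ has demand $\theta K^{-|v|}$ to $\Omega$ at its due time. We call this its *toll*.
- Each zone $v\notin\{o,\Omega\}$ has unit demand to $\Omega$ in every interval $t\ge2$ with $t\ne\tau(v)$.
- The root has unit demand to $\Omega$ in intervals $2,\dots,L+1$. It has unit demand to itself in each of the $2\Delta-\ell$ intervals $L+3,\dots,T$.

For fixed $\Delta$ the instance has polynomial size. Call a vehicle a *survivor* if it follows links from its tuple to the root without pausing and is unmatched in intervals $1,\dots,L+2$.

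*YES case.* Let $\mathcal C$ be a cover with $K$ sets. The sequences over $\mathcal C$ form a subtree that covers every tuple and has total toll $\ell\theta=2/\ell$. Send every vehicle along links in this subtree until it is matched or passes the root's toll. Vehicles matched to a toll stay at $\Omega$ afterward, and survivors serve all the local trips at the root.

This plan satisfies (4). Survivors have mass at least $1-2/\ell$, every other vehicle serves one trip, and each vehicle relocates at most $\ell$ times. Using $2\sqrt\Delta\le\ell<2\sqrt\Delta+1$, we get

$$\begin{aligned}\mathrm{OPT}&\ge1+(2\Delta-\ell-1)\Big(1-\frac2\ell\Big)-\alpha\ell\\&=2\Delta+2-(1+\alpha)\ell-\frac{4\Delta-2}\ell\ >\ c+1-\alpha.\end{aligned}\tag{12}$$

*NO case.* Fix any feasible solution. We first show that a nonsurvivor serves at most one trip. A vehicle that leaves for $\Omega$ in interval 2 or later cannot return within the horizon. One that leaves in interval 1 travels empty and returns no earlier than $T$.

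A nonsurvivor that has followed links so far can fail in three ways: it is matched to a toll, it relocates to $\Omega$, or it makes some other move that does not follow a link. The preceding paragraph settles the first two. In the third, which includes staying, it goes from a zone $v\neq o$ at time $\tau(v)$ to a zone $w\ne\Omega$, where it is next vacant at a time $t'\ge2$. Then $t'\ne\tau(w)$, for the following reasons.

- If the move takes one interval, $t'=\tau(w)$ would require a link from $v$ to $w$.
- If it takes two intervals, then $\tau(w)=\tau(v)\pm1\ne t'$.

If $w=o$, the move takes one interval, so $t'\le L+1$. In all cases the only demand that the vehicle meets is a unit demand to $\Omega$. The fleet has mass one, so (4) forces the vehicle to serve it, and it serves nothing afterward.

Since $L+2<T$, this argument also shows that all vehicles at a tree node $v$ at time $\tau(v)$ have followed links throughout. Let $f_v$ be the mass left unmatched there. By (4),

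$$f_v=\max\{0,\ \text{inflow at }v-\theta K^{-|v|}\}.$$

The survivors have mass $f_o$. Suppose $f_o>0$, and let $\mathcal T'$ consist of the nodes $v$ such that $f$ is positive at $v$ and at all its ancestors. A node of $\mathcal T'$ with depth below $L$ receives at most the sum of $f_w$ over its children in $\mathcal T'$. The depth-$L$ nodes of $\mathcal T'$ together receive at most the fraction of tuples that $\mathcal T'$ covers. Summing over $\mathcal T'$ and applying Lemma 2 gives

$$f_o\le(\text{covered fraction})-\theta\sum_{v\in\mathcal T'}K^{-|v|}\le L\delta.$$

Each survivor serves at most $2\Delta$ trips, so $\mathrm{OPT}\le1+2\Delta L\delta$.

Choose the constant $\delta$ so small that $c(1+2\Delta L\delta)<c+1-\alpha$. By (12), a factor-$c$ approximation then distinguishes YES from NO. □

### B.4. Proof of Proposition 4

The first claim is Proposition 1 with $G=1$. For the second, let $(\mathcal V,\mathcal E)$ be a cubic graph with vertex cover number $\nu$. It is NP-hard to approximate $\nu$ within some constant factor greater than one (Chlebík and Chlebíková 2006). Also, $\nu\ge|\mathcal E|/3=|\mathcal V|/2$.

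Create a zone for each edge, a zone for each vertex, and a zone $\Omega$. Unless stated otherwise, travel times are one and $\rho_t=0$. In interval 1, each edge zone has one vehicle and unit demand to each of its two endpoints. In interval 2, each vertex has unit demand to $\Omega$.

By (4), all edge vehicles are matched in interval 1. Let $z_v$ be the mass that reaches vertex $v$. The mass matched to $\Omega$ in interval 2 is then

$$H=\sum_v\min\{z_v,1\}.$$

This is a concave function of the first-interval decisions, so it has a minimizer in which each edge sends its whole vehicle to one endpoint. For such decisions, $H$ counts the endpoints used, and these form a vertex cover. Conversely, any cover can receive all the vehicles. Hence $\min H=\nu$.

*Case I: $\alpha>0$.* Let $T=4$, and give each vertex demand $|\mathcal E|$ to itself in intervals 3 and 4. A vehicle unmatched in interval 2 earns at most 3, and attains this by staying. A vehicle matched to $\Omega$ earns at most $3-\alpha$, and attains this by returning for interval 4. Thus $\mathrm{OPT}=3|\mathcal E|-\alpha\nu$.

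*Case II: $\alpha=0$ and $\Delta\ge2$.* Use the instance of Case I, but let travel between $\Omega$ and any other zone take two intervals. A vehicle matched to $\Omega$ now earns exactly 2, so $\mathrm{OPT}=3|\mathcal E|-\nu$.

*Case III: $\alpha=0$, $\Delta=1$ and $\rho>0$.* Let $T=3$ and $\rho_2=\rho$. Add a zone $\Omega'$ with demand $|\mathcal E|$ to itself in interval 3. For each vertex $v$, add a zone $v'$ with one initial vehicle, unit demand to itself in interval 1, and unit demand to $v$ in interval 2.

Each added vehicle must serve these two trips. It reaches $v$ in interval 3, where the waiting demand is $\rho(1-\min\{z_v,1\})$. Together, the added vehicles therefore earn at most $2|\mathcal V|+\rho(|\mathcal V|-H)$. Each edge vehicle earns at most 2. Both bounds are attained if the edge vehicles unmatched in interval 2 relocate to $\Omega'$. Thus $\mathrm{OPT}=2|\mathcal E|+(2+\rho)|\mathcal V|-\rho\nu$.

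In each case $\mathrm{OPT}=b-\gamma\nu$, where $b=O(\nu)$ is known and $\gamma>0$ is a fixed constant. An approximation scheme for SLM would therefore estimate $\nu$ to any fixed relative accuracy, which implies P = NP. □
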